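# Minimax Optimal Early Stopping for Every Convex Loss Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast learning rates for early-stopped gradient descent in reproducing kernel Hilbert spaces are usually derived from a variance bound and from clipping the predictions at a fixed level. Clipping excludes the logistic and exponential losses, and the theory does not say which rate is optimal for a given loss. We remove both assumptions. To every locally bounded convex loss we attach an explicit sample size, computed from pairs of labels. Above this size, the last iterate of early-stopped subgradient descent, shrunk at points of high leverage, reaches a prescribed excess risk up to a logarithmic factor. Below it, no estimator improves on that risk by more than a constant factor, provided the hypothesis ball is not too small. The constants do not depend on the loss. The logistic loss has the least squares rate even when its target is unbounded. The exponential loss has the slower rate of the hinge loss, and no projection of a gradient descent or Tikhonov estimator attains that rate.

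**Keywords:** iterative regularization, early stopping, convex loss, minimax rates, leverage scores

## 1. Introduction

In iterative regularization, one minimizes an unpenalized empirical error and controls overfitting through the number of iterations. For least squares in a reproducing kernel Hilbert space (RKHS) this method is well understood (Yao et al., 2007; Raskutti et al., 2014). Lin et al. (2016) extended the analysis to general convex losses. Hu and Lei (2022) then showed that projecting the last iterate onto a fixed interval gives the best known rates of Tikhonov regularization (Steinwart and Christmann, 2008).

Hu and Lei left two questions open. Their argument needs the projection never to increase the loss, which rules out margin losses without a zero, such as the logistic loss (their Section 5). They also asked whether the rates are optimal beyond least squares (their Remark 5). Both are parts of one question: *for a given convex loss, what is the best possible rate, and does early stopping attain it?*

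Existing fast rates assume some form of curvature. Wei et al. (2019) require local strong convexity, and Marteau-Ferey et al. (2019) require self-concordance and a minimizer in the RKHS. Kalogridis (2026) requires a locally linear population score. The recent fast rates of Schölpple et al. (2026) cover many algorithms but rest on a variance bound. The bounds of Paik et al. (2025) for generalized linear models are of order $m^{-1/2}$ in the sample size $m$. For the logarithmic loss, unbounded targets have been treated for other estimators (Bilodeau et al., 2023; Zhang et al., 2024).

We answer the question for general convex losses, up to logarithmic factors and in the worst case over the noise. First, we prove an oracle inequality for early stopping that needs no variance bound, growth condition, clipping level or bounded target (Theorem 1). The projection is replaced by a shrinkage whose strength depends on the leverage of the test point. Second, we prove a matching lower bound for each individual loss (Theorem 2). Third, we show that the change of output rule is necessary: for the exponential loss, every projection loses a power of $m$, at every stopping time (Theorem 3).

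Several ingredients come from earlier work. Shrinking predictions at high-leverage points appears in Forster and Warmuth (2002) for least squares, and a related correction appears in Mourtada and Gaïffas (2022) for logistic regression. Describing a rate by a hardest two-point problem follows Donoho and Liu (1991). The probabilistic tools are localization (Bartlett et al., 2005) and the PAC-Bayesian margin argument (Langford and Shawe-Taylor, 2002). The new step is a decomposition of an arbitrary convex excess loss into parts to which these tools apply sharply.

Section 2 states the results. Section 3 proves the upper bound, Section 4 proves the lower bounds and the explicit rates, and Section 5 discusses limitations.

## 2. Learning Algorithm and Main Results

Let $\mathcal X$ be a separable metric space, $\mathcal Y\subset\mathbb R$ a Borel set, and $\rho$ a probability measure on $\mathcal X\times\mathcal Y$ with marginal $\rho_{\mathcal X}$. We observe an i.i.d. sample $\mathbf D=\{(x_i,y_i)\}_{i=1}^m$ with $m\ge2$, and put $J=\lceil\log_2m\rceil$. Write
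$$\mathcal E(f)=\int\phi(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf D}(f)=\frac1m\sum_{i=1}^m\phi(y_i,f(x_i)).$$
Let $\mathcal E^*$ be the infimum of $\mathcal E$ over measurable functions. It need not be attained. Let $K$ be a Mercer kernel with RKHS $\mathcal H_K$, and let $\mathcal B_R$ be the closed ball of radius $R$ in $\mathcal H_K$. Unless stated otherwise, constants $c,C$ and those hidden in $\lesssim$ depend only on the exponent $\zeta$ below.

**Assumption 1** *The loss $\phi:\mathcal Y\times\mathbb R\to[0,\infty)$ is Borel, convex in its second variable, and bounded on $\mathcal Y\times[-r,r]$ for every $r>0$.*

We write $\phi'$ for the left derivative. By convexity, $M=M(R):=\sup_{y,\,|u|\le R}|\phi'(y,u)|$ is finite.

**Assumption 2** *We have $K(x,x)\le1$, and for some $\zeta\in(0,2)$ the eigenvalues of the integral operator of $K$ on $L^2(\rho_{\mathcal X})$ satisfy $\mu_i\le i^{-2/\zeta}$.*

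This is condition (2.14) of Hu and Lei, the spectral form of their capacity assumption. Its constants are normalized by rescaling $K$.

**Definition 1** *Given $\eta>0$, $T\ge2$ and $R>0$, let $f_1=0$ and*
$$f_{t+1}=f_t-\frac\eta m\sum_{i=1}^m\phi'(y_i,f_t(x_i))K_{x_i}.\tag{2.1}$$
*The stopping time $\hat T$ is the first $t\le T$ with $\|f_t\|_K>R/2$, or $T$ if there is none.*

We now describe the output rule. The largest rise of any label's loss on the way from $u$ to $v$ is
$$\operatorname{rise}(u,v)=\begin{cases}\sup_y\int_u^v(\phi'(y,t))_+\,dt,&v\ge u,\\ \sup_y\int_v^u(-\phi'(y,t))_+\,dt,&v<u.\end{cases}$$
The function $t\mapsto\sup_y\phi'(y,t)+\inf_y\phi'(y,t)$ is nondecreasing. Fix a *center* $u_c\in[-R,R]$ such that this function is nonpositive on $(-R,u_c)$ and nonnegative on $(u_c,R)$.

**Definition 2** *For $u\in[-R,R]$ and $s\ge0$, let $\Pi_s(u)$ be the point $v$ between $u$ and $u_c$ that is closest to $u_c$ subject to $\operatorname{rise}(u,v)\le s$.*

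For least squares with $\mathcal Y=[-B,B]$, the map $\Pi_0$ is the usual projection. For a strictly decreasing margin loss $V(yu)$ we may take $u_c=0$, and then
$$V(|\Pi_su|)=\min\{V(0),\,V(|u|)+s\}.$$

The slack $s$ will depend on the test point. Take further independent inputs $x'_1,\dots,x'_m$, for instance by splitting the sample, and put $\hat C=\frac1m\sum_iK_{x_i'}\otimes K_{x_i'}$. Define
$$\ell_j(x)=\min\big\{m,\ \langle K_x,(\hat C+2^{-2j/\zeta})^{-1}K_x\rangle_K\big\},\qquad \omega(x)=J+\sum_{j=0}^J2^{-j}\ell_j(x).$$
The $\ell_j$ are truncated ridge leverage scores and can be computed from the Gram matrix. For an accuracy $\varepsilon>0$ and $f\in\mathcal B_R$, put
$$\tilde f(x)=\Pi_{s(x)}(f(x)),\qquad s(x)=8\varepsilon\,\omega(x).\tag{2.2}$$

It remains to measure the difficulty of a loss. For labels $y_0,y_1$ let
$$p(t)=(\phi'(y_0,t))_+,\qquad q(t)=(-\phi'(y_1,t))_+,\qquad w=\min(p,q),\qquad\theta=\log(p/q).$$
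Where $p,q>0$, the two labels pull the prediction in opposite directions. They balance at $t$ when the odds of $y_1$ against $y_0$ equal $e^{\theta(t)}$.

**Definition 3** *Let $I\subset(-R,R)$ be an open interval on which $p,q>0$ and either $\theta\ge0$ throughout or $\theta\le0$ throughout. Put*
$$G(I)=\int_Iw,\qquad\delta(I)=\min\{1,\ \sup_I\theta-\inf_I\theta\},\qquad H(I)=\inf_Ie^{|\theta|}.$$
*We call $G(I)$ the gain of $I$, and we call $I$ a tie if $\delta(I)G(I)\le\varepsilon\le G(I)$. Define*
$$\operatorname{val}(I)=H(I)\Big(\frac{G(I)}\varepsilon\Big)^2\Big(\frac{2R}{|I|}\Big)^\zeta,\qquad m_\phi(\varepsilon,R)=\sup\operatorname{val}(I),$$
*where the supremum is over all pairs of labels and all their ties, and $\sup\emptyset=0$.*

The first two factors of $\operatorname{val}(I)$ count the observations needed to decide between the ends of $I$. The last factor counts how many such decisions $\mathcal B_R$ can encode. Since $G(I)\le H(I)G(I)\le M|I|$, we have
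$$\operatorname{val}(I)\le M^2|I|^{2-\zeta}(2R)^\zeta\varepsilon^{-2},\tag{2.3}$$
so $m_\phi$ is finite.

### 2.1 Main results for the generalization error

**Theorem 1 (Upper bound)** *Suppose Assumptions 1 and 2 hold and $m\ge m_\phi(\varepsilon,R)$. Let $\eta M\le R/2$, and assume one of the following:*

*(i) $\phi'(y,\cdot)$ is $L$-Lipschitz for all $y$, and $\eta L\le1$;*

*(ii) $\eta M^2\log(eT)\le\varepsilon$.*

*Put $\mathcal A=\inf_{g\in\mathcal B_{R/5}}\mathcal E(g)-\mathcal E^*$. Then*
$$\mathbb E\,\mathcal E(\tilde f_{\hat T})-\mathcal E^*\le32\,\mathcal A+\frac{2R^2}{\eta T}+C\varepsilon\log^4m.$$
*Moreover, $\mathbf{Prob}(\hat T<T)\le C\eta TR^{-2}(\mathcal A+\varepsilon\log^4m)$.*

For every loss, the step size conditions hold with $\eta=R^2/(\varepsilon T)$ once $T$ is large.

Let $[u]_B$ be the projection of $u$ onto $[-B,B]$, and define the *clipping defect*
$$d_\phi(B)=\sup_{y,u}\{\phi(y,[u]_B)-\phi(y,u)\}.$$
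Hu and Lei assume that $d_\phi(B)=0$ for some $B$. For a margin loss decreasing to zero, $d_\phi(B)=V(B)$.

**Theorem 2 (Lower bound)** *For each $\zeta\in(0,2)$ there are $c>0$, a kernel and a marginal satisfying Assumption 2 with the following property. Let $\phi$ satisfy Assumption 1, let $d_\phi(cR)\le\varepsilon/4$, and let $m\le m_\phi(\varepsilon,R)$. Then for every estimator $\hat f$ there is a distribution with this marginal such that $\mathcal A=0$ and*
$$\mathbb E\,\mathcal E(\hat f)-\mathcal E^*\ge c\,\varepsilon.$$

The two theorems meet at the same sample size. The estimator in Theorem 2 may know the marginal, so unlabeled data do not help it.

### 2.2 Explicit rates

**Assumption 3** *For some $\beta\in(0,1)$, $c_\beta>0$ and all $\lambda>0$,*
$$\mathcal D(\lambda):=\inf_{g\in\mathcal H_K}\{\mathcal E(g)-\mathcal E^*+\lambda\|g\|_K^2\}\le c_\beta\lambda^\beta.$$

In this subsection and the next, constants may also depend on $\phi$, $\beta$ and $c_\beta$.

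**Corollary 1** *Let $\phi$ satisfy Assumption 1 and $d_\phi(B)=O(B^{-2\beta/(1-\beta)})$. Suppose $m_\phi(\varepsilon,R)\asymp R^\zeta\varepsilon^{-\kappa}$ for small $\varepsilon$ and all $R$ with $d_\phi(R)\le\varepsilon$. Under Assumptions 2 and 3, suitable parameters give*
$$\mathbb E\,\mathcal E(\tilde f_{\hat T})-\mathcal E^*\lesssim m^{-\frac{2\beta}{2\beta\kappa+\zeta(1-\beta)}}\log^4m.$$
*If $c_\beta$ is large enough, the minimax risk under these assumptions is at least a constant times the same power of $m$.*

The table lists some values of $\kappa$. Regression labels range over $[-1,1]$. The polynomially tailed loss $V_\alpha$ is given by $V_\alpha(u)=\alpha^{-1}(1+u)^{-\alpha}$ for $u\ge0$ and $V_\alpha(u)=\alpha^{-1}-u$ for $u<0$.

| Loss | $\kappa$ | Exponent of $1/m$ |
|---|---|---|
| logistic; $(1-yu)_+^r$ and $\lvert y-u\rvert^r$ with $r>1$ | $1+\frac\zeta2$ | $\frac{2\beta}{2\beta+\zeta}$ |
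| exponential; hinge; pinball | $2$ | $\frac{2\beta}{4\beta+\zeta(1-\beta)}$ |
| $V_\alpha(yu)$ with $\alpha\ge\frac{2\beta}{1-\beta}$ | $1+\max\{\frac\zeta2,\frac{1-\zeta}\alpha\}$ | $\frac{2\beta}{2\beta\kappa+\zeta(1-\beta)}$ |

Thus $V_\alpha$ has the least squares rate exactly when $\zeta\ge2/(\alpha+2)$.

**Example 1** *For the logistic loss, take $\eta=1$ and $T\asymp m^{2/(2\beta+\zeta)}$. The excess risk is $O(m^{-2\beta/(2\beta+\zeta)}\log^4m)$, and the log-odds may be unbounded or infinite. The same bound holds if (2.2) is replaced by the ordinary projection onto $[-\log m,\log m]$.*

**Remark 1** The first two rows agree with the capacity-dependent exponent of Hu and Lei at variance exponents $1$ and $0$. Their bounds contain a second term, depending on the growth of the loss, which is absent here. However, they prove exponential tail bounds, whereas we bound expectations.

### 2.3 Comparison with projection and Tikhonov regularization

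The proof of Theorem 1 uses only the norm and the empirical error of the iterate. Its risk bound, with $2R^2/(\eta T)$ omitted, therefore also holds for the Tikhonov estimator followed by (2.2), if one takes the smallest $\lambda\ge\varepsilon/R^2$ for which the norm is at most $R$. With a projection in place of (2.2), both schemes can fail.

**Theorem 3** *Let $\phi(y,u)=e^{-yu}$ and $\nu=(1-\beta)/\beta$, and fix $\xi$ with*
$$2<\xi<2+\min\{\nu,\ \zeta+\zeta\nu/2\}.$$
*There is $c_\beta$ such that, for all large $m$, some kernel and distribution satisfying Assumptions 2 and 3 have the following property. For all data-dependent choices of $f\in\operatorname{span}\{K_{x_1},\dots,K_{x_m}\}$ and $\psi:\mathbb R\to\mathbb R$,*
$$\mathbb E\,\mathcal E(\psi\circ f)-\mathcal E^*\ge m^{-1/\xi}/16.$$

This covers all step sizes, stopping rules, Tikhonov parameters and projection levels. The minimax rate is $m^{-1/(2+\zeta\nu/2)}$, so the gap is polynomial for all $\beta$ and $\zeta$. For $\beta=1/2$ and $\zeta=1$, the optimal exponent is $2/5$, while projection cannot exceed $1/3$.

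## 3. Error Decomposition and Technical Estimates

Throughout this section $m\ge m_\phi(\varepsilon,R)$. Let $f_R(x)$ minimize $u\mapsto\mathbb E[\phi(y,u)\mid x]$ over $[-R,R]$. This and later selections are made from Borel sets and can be taken universally measurable. The statistical part of Theorem 1 is the following uniform inequality.

**Proposition 1** *Under Assumptions 1 and 2,*
$$\mathbb E\sup_{f\in\mathcal B_R}\Big\{\mathcal E(\tilde f)-\mathcal E(f_R)-32\big(\mathcal E_{\mathbf D}(f)-\mathcal E_{\mathbf D}(f_R)\big)\Big\}\lesssim\varepsilon J^4.$$

### 3.1 The computational error

The next lemma combines a standard descent inequality with the last-iterate argument of Shamir and Zhang (2013). The link between the norm and the empirical error is the self-regularization property studied by Schölpple et al. (2026).

**Lemma 1** *Under the step size conditions of Theorem 1, $f_{\hat T}\in\mathcal B_R$. For every $g\in\mathcal B_{R/5}$,*
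$$\mathcal E_{\mathbf D}(f_{\hat T})-\mathcal E_{\mathbf D}(g)\le2\varepsilon+\begin{cases}R^2/(25\eta T),&\hat T=T,\\-R^2/(40\eta T),&\hat T<T.\end{cases}$$

**Proof** Each step before $\hat T$ has length at most $\eta M\le R/2$, so $f_{\hat T}\in\mathcal B_R$. Let $\nabla_t$ be the subgradient used in (2.1), and put $n=\hat T-1$. Convexity gives, for every $g\in\mathcal H_K$,
$$\|f_{t+1}-g\|_K^2\le\|f_t-g\|_K^2-2\eta\big(\mathcal E_{\mathbf D}(f_t)-\mathcal E_{\mathbf D}(g)\big)+\eta^2\|\nabla_t\|_K^2.\tag{3.1}$$
We claim that
$$\mathcal E_{\mathbf D}(f_{\hat T})-\mathcal E_{\mathbf D}(g)\le\frac{\|g\|_K^2-\|f_{\hat T}-g\|_K^2}{2\eta n}+2\varepsilon.\tag{3.2}$$
In case (i), $\mathcal E_{\mathbf D}(f_{t+1})\le\mathcal E_{\mathbf D}(f_t)-\frac\eta2\|\nabla_t\|_K^2$. Inserting this in (3.1) and summing proves (3.2).

In case (ii), let $E_k$ be the average of $\mathcal E_{\mathbf D}(f_t)$ over $n-k\le t\le n$. Summing (3.1) with $g=f_{n-k}$ gives $E_k\le\mathcal E_{\mathbf D}(f_{n-k})+\eta M^2/2$, and hence $E_{k-1}\le E_k+\eta M^2/(2k)$. Also $\mathcal E_{\mathbf D}(f_{\hat T})\le E_0+\eta M^2$. Bounding $E_{n-1}$ by summing (3.1) over all $t\le n$ proves (3.2).

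The numerator in (3.2) is at most $R^2/25$. If $\|f_{\hat T}\|_K>R/2$, it is at most $-R^2/20$. ■

### 3.2 Two estimates for a pair of labels

Fix $y_0,y_1$. The function $p$ is nondecreasing and $q$ is nonincreasing. Hence $\theta$ is nondecreasing. On an interval where $\theta$ varies by at most $1$, each of $p,q,w$ varies by a factor of at most $e$.

For $k\in\mathbb Z$, the *block* $I_k$ is the interior of $\{t\in(-R,R):k\le\theta(t)<k+1\}$. Put $w_k=\sup_{I_k}w$. A block is *long* if $G(I_k)\ge\varepsilon$.

**Lemma 2** *Within $(-R,R)$, each of the sets $\{\theta\ge J\}$ and $\{\theta<-J\}$ has gain less than $\varepsilon$. For each long block there are $\gamma\ge\varepsilon$ and an index $j\in\{0,\dots,J\}$ such that $\theta$ varies by more than $\varepsilon/(2\gamma)$ on every subinterval of gain $2\gamma$, and*
$$G(I_k)\le6\gamma^2/\varepsilon,\qquad e^{|k|}\gamma^2\,2^j\lesssim m\varepsilon^2,\qquad Rw_k\lesssim\gamma\,2^{j/\zeta}.\tag{3.3}$$

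**Proof** An interval of gain exactly $\varepsilon$ on which $\theta$ keeps its sign is a tie. Inside either of the two sets, its value would be at least $e^J>m$, which is impossible.

For a long block, let $\gamma$ be the largest number of the form $2^i\varepsilon$, $i\ge0$, that is the gain of a tie $I\subset I_k$. Subintervals of gain $2\gamma$ are not ties, which gives the claim about $\theta$. Since $\theta$ varies by at most $1$ on $I_k$, we get $\lfloor G(I_k)/(2\gamma)\rfloor\le2\gamma/\varepsilon$. This proves the first inequality.

Choose $j$ with $2^j\le(2R/|I|)^\zeta<2^{j+1}$. Then $\operatorname{val}(I)\le m$ gives $j\le J$ and the second inequality. The third follows from $w_k\le e\gamma/|I|$. ■

**Lemma 3** *Let $-R\le t_1<t_2<t_3\le R$ and $\tau\ge s\ge8J\varepsilon$. If $\int_{t_1}^{t_2}p\ge\tau$ and $\int_{t_2}^{t_3}q\ge s/2$, then*
$$t_3-t_1\gtrsim R\sqrt{s/\varepsilon}\,\Big(\frac\tau{Jm\varepsilon}\Big)^{1/\zeta}.$$

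**Proof** Put $d=t_3-t_1$. On $(t_1,t_2]$ we have $q\ge s/(2d)$. Also $\theta(t_2)<J$, since otherwise $\{\theta\ge J\}$ would have gain at least $s/2$.

Points with $p<\tau/(2d)$ contribute at most $\tau/2$ to $\int_{t_1}^{t_2}p$. Points with $\theta<-J$ contribute less than $\varepsilon$. So there are $k\in[-J,J)$ and an interval $I'\subset I_k\cap(t_1,t_2)$ with
$$\int_{I'}p\ge\frac\tau{8J}\ge\varepsilon,\qquad w\ge\frac s{2d}\ \text{ on }I'.$$
Let $G'=G(I')$.

Suppose $G'\ge\varepsilon$. Then $I_k$ is long, and (3.3) gives
$$m\gtrsim\frac{e^{|k|}\gamma^{2-\zeta}(Rw_k)^\zeta}{\varepsilon^2}\gtrsim\frac{e^{|k|}G'}\varepsilon\Big(\frac{R^2w_k^2}{G'\varepsilon}\Big)^{\zeta/2}\gtrsim\frac\tau{J\varepsilon}\Big(\frac{R^2s}{d^2\varepsilon}\Big)^{\zeta/2}.$$
The last step uses $e^{|k|+1}G'\ge\int_{I'}p$ and $G'\le w_kd$.

Suppose $G'<\varepsilon$. Then $p/w>\tau/(8J\varepsilon)\ge1$ somewhere in $I'$, so $e^\theta\ge\tau/(8J\varepsilon)$ to the right of $t_2$. The interval of gain $\varepsilon$ starting at $t_2$ is a tie. Its length is at most $2d\varepsilon/s$, because $q$ is nonincreasing. Hence $m\ge\frac\tau{8J\varepsilon}\big(\frac{Rs}{d\varepsilon}\big)^\zeta$, which again gives the claim. ■

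### 3.3 Splitting the excess loss

For $u\in[-R,R]$, write $\phi(y,u)-\phi(y,f_R(x))=\Delta^+(u)+\Delta^-(u)$, where
$$\Delta^+(u)=\int_{f_R(x)}^{\max\{u,f_R(x)\}}\phi'(y,t)\,dt.$$
All our definitions are symmetric under $u\mapsto-u$, so it suffices to treat $\Delta^+$.

Let $a$ be a random function on $[-R,R]$, jointly distributed with $x$, and let $L_a$ be its Lipschitz constant. Put $\Theta_j=m\varepsilon2^{-j}$. We say that $a$ has *type $j$* if, for all $u$,
$$|a(u)|\lesssim\Theta_j,\qquad\mathbb E[a(u)\mid x]\ge0,\qquad\mathbb E[a(u)^2\mid x]\lesssim\Theta_j\big(\mathbb E[a(u)\mid x]+\varepsilon\big),\tag{3.4}$$
$$R^2\,\mathbb E[L_a^2\mid x]\lesssim m\varepsilon^2\,2^{j(2/\zeta-1)},\qquad RL_a\lesssim\varepsilon\,m^{1+1/\zeta}.\tag{3.5}$$

**Lemma 4** *Using auxiliary randomness, one can write $\Delta^+=A+Z$ with Lipschitz functions $A,Z$ such that:*

*(a) $Z(-R)=0$ and $0\le Z'\le(\phi'(y,\cdot))_+$ almost everywhere;*

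*(b) $|\mathbb E[A(v)-A(u)\mid x]|\le4\operatorname{rise}(u,v)$ for all $u,v\in[-R,R]$;*

*(c) $A=A_\circ+\sum_{k=-J}^{J-1}\sum_{j=0}^JA_{k,j}$, where $\mathbb E\sup_u|A_\circ(u)|\lesssim J\varepsilon$ and $A_{k,j}$ has type $j$.*

**Proof** *Pairing the labels.* We use the classical decomposition of a law into two-point laws. Let $h(y)$ be the right derivative of $\phi(y,\cdot)$ at $f_R(x)$, and put $\bar h_\pm=\mathbb E[h_\pm\mid x]$. If $f_R(x)=R$, or $\bar h_-=0$, or $h(y)=0$, put $A=0$. Then (a) holds almost surely.

Otherwise, optimality of $f_R(x)$ gives $\bar h_+\ge\bar h_->0$. Draw a partner label for $y$ from the law $h_+\,d\rho(\cdot|x)/\bar h_+$ if $h(y)<0$, and from $h_-\,d\rho(\cdot|x)/\bar h_-$ if $h(y)>0$. Name the two labels so that $h(y_0)>0>h(y_1)$.

From now on condition on $(x,y_0,y_1)$, and write $\mathbb E'$ for the conditional expectation. The probability $\pi$ that $y=y_1$ satisfies
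$$e^{\theta^*}:=\frac\pi{1-\pi}=\frac{h_+(y_0)/\bar h_+}{h_-(y_1)/\bar h_-}\le e^{\theta(t)}\qquad\text{for all }t>f_R(x).$$
Here $\theta=+\infty$ where $q=0$. In particular $\pi q\le w$ for such $t$.

*Definition of $A$.* Put $\alpha(t)=\min\{1,e^{\theta^*-\lfloor\theta(t)\rfloor}\}$ and
$$A(u)=\int_{f_R(x)}^{\max\{u,f_R(x)\}}\big(\alpha p\,\mathbf 1_{y=y_0}-q\,\mathbf 1_{y=y_1}\big)\,dt.$$
To the right of $f_R(x)$, the derivative of $Z=\Delta^+-A$ is $(1-\alpha)p$ if $y=y_0$, and $(\phi'(y_1,\cdot))_+$ if $y=y_1$. This proves (a).

Let $k^*=\max\{\theta^*,k\}$. On $I_k\cap(f_R(x),R)$ we have $0\le\theta-k^*<1$ and $(1-\pi)\alpha p=\pi q\,e^{\theta-k^*}$. Therefore
$$\mathbb E'A'\ge\pi q\,(\theta-k^*)\ge0,\qquad\mathbb E'|A'|\le4\pi q\le4w.\tag{3.6}$$
The integral of $w$ between $u$ and $v$ is at most $\operatorname{rise}(u,v)$, which proves (b).

*The pieces of $A$.* Let $A_{k,j}$ be the part of the integral over $I_k$ if that block is long with index $j$, and zero otherwise. By Lemma 2, the remaining set has gain at most $(2J+2)\varepsilon$. So (3.6) gives the bound on $A_\circ$.

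Consider a nonzero piece $a=A_{k,j}$, and put $\chi=\pi\sup_{I_k}q/w_k\le e$. We have $L_a\le e^{|k|+1}w_k$ and $\mathbb E'L_a\lesssim\chi w_k$. Hence
$$\mathbb E'L_a^2\lesssim\chi\,e^{|k|}w_k^2.$$
Together with (3.3) and $\gamma\ge\varepsilon$, these bounds give (3.5). Also
$$|a|\le e^{|k|+1}G(I_k)\lesssim e^{|k|}\gamma^2/\varepsilon\lesssim\Theta_j.$$

Finally, cut $I_k\cap(f_R(x),u)$, from the left, into $n$ intervals of gain $2\gamma$ and a remainder of smaller gain. On the $i$-th interval, $\theta-k^*\ge(i-1)\varepsilon/(2\gamma)$. Since $\pi q\ge\chi w/e$, (3.6) gives
$$\mathbb E'a(u)\ge\chi\,\varepsilon\,n(n-1)/(2e).$$
The whole interval has length at most $2e\gamma(n+1)/w_k$. It follows that
$$\mathbb E'a(u)^2\lesssim\chi\,e^{|k|}\gamma^2(n+1)^2\lesssim\Theta_j\big(\mathbb E'a(u)+\varepsilon\big).$$
Averaging over the pair proves (3.4). ■

### 3.4 Proof of Proposition 1

Condition on the unlabeled inputs. For a random function $a$ attached to an observation, write $Pa(f)=\mathbb E\,a(f(x))$, and let $P_ma(f)$ be its sample average. Appendix A defines a quantity $\Xi\ge P\omega$, depending on the unlabeled inputs, with $\mathbb E\,\Xi\lesssim J$. It also proves the next two lemmas.

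**Lemma 5** *If $a$ has type $j$, then $\mathbb E\sup_{f\in\mathcal B_R}\{Pa(f)-2P_ma(f)\}\lesssim\varepsilon\,\Xi J$.*

**Lemma 6** *Let $t\in(-\infty,\infty]$ be a random threshold attached to each observation, and let $r>0$. Then*
$$\mathbb E\sup_{f\in\mathcal B_R}\Big\{P\big(f(x)\ge t+r\sqrt{\omega(x)}\big)-2P_m\big(f(x)>t\big)\Big\}\lesssim\frac{\Xi J}m\big(1+(R/r)^\zeta\big).$$

*The part $A$.* Lemma 4(b) gives $PA(\tilde f)\le PA(f)+32\varepsilon\Xi$. If $Pa\ge0$, then $Pa-32P_ma\le16(Pa-2P_ma)$. So Lemmas 4(c) and 5 give
$$\mathbb E\sup_{f\in\mathcal B_R}\{PA(\tilde f)-32P_mA(f)\}\lesssim\varepsilon\,\Xi J^3.\tag{3.7}$$

*The part $Z$.* For $b>0$ let $t(b)=\min\{u:Z(u)\ge b\}$, with $\min\emptyset=\infty$. Write $s=s(x)$ and $\tilde u=\Pi_s(u)$. We claim that
$$\tau\ge s\ \text{ and }\ Z(\tilde u)\ge4\tau\quad\Longrightarrow\quad u\ge t(\tau)+r_\tau\sqrt{\omega(x)},\qquad r_\tau:=cR\Big(\frac\tau{Jm\varepsilon}\Big)^{1/\zeta}.\tag{3.8}$$
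We apply Lemma 3 with $t_1=t(\tau)$ and with the observed label as $y_0$, so that $Z'\le p$. It suffices to find $y_1$ and $t_2<t_3\le u$ satisfying its hypotheses.

If $\tilde u>u_c$, then $u>\tilde u$ and, by continuity, $\operatorname{rise}(u,\tilde u)=s$. So some $y_1$ has $\int_{\tilde u}^uq\ge s/2$. Take $t_2=\tilde u$ and $t_3=u$.

If $\tilde u\le u_c$, take $t_2=t(2\tau)$ and $t_3=t(3\tau)$. By Lemma 4(a), $Z(u)\ge Z(\tilde u)-s\ge3\tau$, so $t_3\le u$. Since $t_3<u_c$, the definition of the center provides $y_1$ with $q(t_3)\ge p(t_3)/2$. Then $q\ge p/2$ on $(t_2,t_3)$, and $\int_{t_2}^{t_3}q\ge\tau/2\ge s/2$. This proves (3.8).

Let $\tau$ range over the numbers $2^i\varepsilon$, $i\ge0$, with $r_\tau\le2R$. There are $O(J)$ of them, and by (3.8) no larger dyadic $\tau$ can satisfy its premise. Hence
$$Z(\tilde u)\le8s+8\sum_\tau\tau\,\mathbf 1\{u\ge t(\tau)+r_\tau\sqrt\omega\},\qquad\sum_\tau\tau\,\mathbf 1\{u>t(\tau)\}\le2Z(u).$$
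Lemma 6 now gives
$$\mathbb E\sup_{f\in\mathcal B_R}\{PZ(\tilde f)-32P_mZ(f)\}\lesssim\varepsilon\Xi+\sum_\tau\frac{\tau\,\Xi J}m\Big(\frac R{r_\tau}\Big)^\zeta\lesssim\varepsilon\,\Xi J^3.$$
Add this to (3.7), add the same bounds for $\Delta^-$, and use $\mathbb E\,\Xi\lesssim J$. ■

### 3.5 Proof of Theorem 1

Fix $g\in\mathcal B_{R/5}$. Proposition 1 and Lemma 1 give
$$\mathbb E\,\mathcal E(\tilde f_{\hat T})-\mathcal E(f_R)\le32\big(\mathcal E(g)-\mathcal E(f_R)\big)+\frac{2R^2}{\eta T}+C\varepsilon J^4.$$
Since $\mathcal E(f_R)\ge\mathcal E^*$, the risk bound follows.

Next let $X=\mathcal E_{\mathbf D}(g)-\inf_{\mathcal B_R}\mathcal E_{\mathbf D}\ge0$. Because $\mathcal E(\tilde f)\ge\mathcal E(f_R)$, Proposition 1 gives $\mathbb EX\le\mathcal E(g)-\mathcal E^*+C\varepsilon J^4$. If $\hat T<T$, then $X+2\varepsilon\ge R^2/(40\eta T)$ by Lemma 1. Markov's inequality completes the proof. ■

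## 4. Lower Bounds and Explicit Rates

### 4.1 Proof of Theorem 2

*The kernel.* Give $\mathcal X=\{0,1\}^{\mathbb N}$ the uniform measure. With $c_0=1-2^{1-2/\zeta}$, put
$$K(x,x')=c_0\sum_{j\ge0}2^{j(1-2/\zeta)}\,\mathbf 1\{x\text{ and }x'\text{ share their first }j\text{ bits}\}.$$
Then $K(x,x)=1$. The integral operator is $c_0\sum_j2^{-2j/\zeta}\mathsf E_j$, where $\mathsf E_j$ is conditional expectation given the first $j$ bits. Its eigenvalues with indices in $(2^{j-1},2^j]$ lie between $c_02^{-2j/\zeta}$ and $2^{-2j/\zeta}$. So Assumption 2 holds, and every function of the first $j$ bits satisfies
$$\|f\|_K\le c_0^{-1/2}\,2^{j/\zeta}\|f\|_\infty.\tag{4.1}$$
Put $B=\sqrt{c_0}\,R/140$. For small $c$, the hypothesis gives $d_\phi(B)\le\varepsilon/4$.

*Two conditional laws.* Take a tie $I=(u,v)$ with $\operatorname{val}(I)\ge m_\phi/2$. After a reflection we may assume $\theta\ge0$ on $I$. Put $G=G(I)$ and $\sigma=\varepsilon/G\le1$, and choose $z$ with $\int_u^zq=G/2$. Define
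$$\theta_0=\theta(u+)-\sigma,\qquad\theta_1=\theta(z)+\sigma.$$
Since $I$ is a tie, $\min\{1,\theta_1-\theta_0\}\le3\sigma$.

Let $Q_i$ be the law on $\{y_0,y_1\}$ giving $y_1$ probability $\pi_i=e^{\theta_i}/(1+e^{\theta_i})\ge1/4$. Let $F_i$ be its conditional risk minus the infimum of that risk. Where $p,q>0$,
$$F_i'=\pi_i\,q\,(e^{\theta-\theta_i}-1).\tag{4.2}$$
On $(u,z)$, both $F_0'$ and $-F_1'$ are at least $q\sigma/8$. By convexity,
$$F_0(t)+F_1(t)\ge\varepsilon/16\qquad\text{for all }t\in\mathbb R.\tag{4.3}$$
Also $\pi_1-\pi_0\le(1-\pi_0)(1-e^{\theta_0-\theta_1})\le3\sigma(1-\pi_0)$. Therefore
$$\mathrm{KL}(Q_1\|Q_0)\le\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le\frac{9e\,\sigma^2}{H(I)}.\tag{4.4}$$

*Location of the minimizers.* Let $(u_0,u_1)$ be the interior of $\{t\in\mathbb R:\theta_0\le\theta(t)\le\theta_1\}$. Put $q_0=q(z)\ge G/(2|I|)$. Since $\theta$ varies by at most $1$ on each extension of $(u,z)$, and $p(u+)\ge q(u+)\ge q_0$, we have
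$$p,q\ge q_0/e\quad\text{on }(u_0,u_1).\tag{4.5}$$
The bound on the defect gives $\int_B^\infty q\le\varepsilon/4$ and $\int_{-\infty}^{-B}p\le\varepsilon/4$. On the other hand, $\int_z^\infty q$ and $\int_{-\infty}^zp$ are at least $\varepsilon/2$. Hence $|z|<B$ and $2Bq_0\ge\varepsilon/4$.

By (4.5), each part of $(u_0,u_1)$ outside $[-B,B]$ has length at most $2eB$. Thus $|u_0|,|u_1|\le7B$. By (4.2), $u_i$ minimizes $F_i$.

*Distance between the minimizers.* Let $E$ be $(z,u_1)$, or the part of $(u_0,u)$ where $\theta<0$, or the part where $\theta\ge0$. On $E$ the function $\theta$ keeps its sign and varies by at most $\sigma$, and $H(E)\ge H(I)/e$.

Suppose $G(E)=n^2G$ with a real number $n\ge2$. Cut $E$ into $\lceil n\rceil$ intervals of equal gain $G'\in[nG/2,nG]$. On one of them $\theta$ varies by at most $\sigma/\lceil n\rceil$, so that interval is a tie. By (4.5) its length is at most $2e|I|G'/G$. Its value is therefore at least $c\,n^{2-\zeta}\operatorname{val}(I)$, which forces $n\lesssim1$. Consequently
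$$\int_{u_0}^{u_1}w\lesssim G,\qquad u_1-u_0\lesssim|I|.$$
Since $q\le ew$ on $(u_0,u_1)$, integrating (4.2) also gives
$$F_0(u)+F_1(u)\lesssim\sigma G=\varepsilon.\tag{4.6}$$

*The hypercube.* Let $j\ge0$ be the largest integer with $2^{j/\zeta}(u_1-u_0)\le\sqrt{c_0}\,R/10$. Then $N=2^j\gtrsim(R/|I|)^\zeta$. Assign $Q_0$ or $Q_1$ to each of the $N$ cells determined by the first $j$ bits. By (4.1), the function equal to $u_i$ on the cells carrying $Q_i$ has norm at most $R/20+R/10$. So $\mathcal A=0$.

Changing one cell changes the law of the sample by a divergence of $m\,\mathrm{KL}(Q_1\|Q_0)/N$. This is bounded by a constant, by (4.4) and $m\le2\operatorname{val}(I)$. Any two laws satisfy $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6). Hence, by (4.3), at each $x$ the expected conditional excess risk, averaged over assignments, is at least $c\varepsilon$. Integrating over $x$ proves the theorem. ■

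### 4.2 Proofs of Corollary 1 and the examples

**Proof of Corollary 1** Put $\nu=(1-\beta)/\beta$ and $R=C\varepsilon^{-\nu/2}$. Take $C$ large enough that $d_\phi(cR)\le\varepsilon/4$. Then $m_\phi(\varepsilon,R)\asymp\varepsilon^{-\kappa-\zeta\nu/2}$.

For the upper bound, Assumption 3 at $\lambda=\varepsilon^{1/\beta}$ gives $\mathcal A\lesssim\varepsilon$, after enlarging $C$. Apply Theorem 1 with $\eta T\asymp\varepsilon^{-1/\beta}$ and $\varepsilon$ a large multiple of $m^{-1/(\kappa+\zeta\nu/2)}$.

For the lower bound, take a small multiple and apply Theorem 2. It remains to check Assumption 3. If $\lambda\le\varepsilon^{1/\beta}$, then $\mathcal D(\lambda)\le\lambda R^2\lesssim\lambda^\beta$. Otherwise use the constant function $[u]_b$ with $b=\lambda^{(\beta-1)/2}$. By (4.1) and (4.6),
$$\mathcal D(\lambda)\lesssim\varepsilon+d_\phi(b)+\lambda b^2\lesssim\lambda^\beta.\qquad■$$

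**The table.** For the hinge and pinball losses, all ties lie in $(-1,1)$, so (2.3) gives $m_\phi\lesssim R^\zeta\varepsilon^{-2}$. The tie $(0,1/2)$ for the labels $\pm1$ gives the reverse bound.

For the other margin losses we may assume $I=(u,v)$ with $u\ge0$. Direct differentiation gives $\theta'\asymp|V'|/V$ on $\{t>0:V(t)>0\}$. So a tie satisfies $G^2\lesssim\varepsilon V(u)$, $|I|\ge G/|V'(u)|$ and $V(u)\ge\varepsilon$. Hence
$$\operatorname{val}(I)\lesssim R^\zeta\varepsilon^{-1-\zeta/2}\,\Psi(u),\qquad\Psi(u)=|V'(-u)|\,|V'(u)|^{\zeta-1}V(u)^{1-\zeta/2}.$$
Conversely, if $V(u)\ge C\varepsilon$, the interval starting at $u$ with gain $c\sqrt{\varepsilon V(u)}$ is a tie whose value has this order.

The function $\Psi$ is bounded for the logistic loss and for $(1-u)_+^r$. It equals $e^{(1-\zeta/2)u}$ for the exponential loss, and it is of order $(1+u)^{1-\zeta-\alpha\zeta/2}$ for $V_\alpha$. Maximizing over $V(u)\gtrsim\varepsilon$ gives the listed values.

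For $|y-u|^r$, two labels at distance $2D\le2$ give a translated and rescaled copy of $(1-yu)_+^r$. Their ties have value $\lesssim(R/D)^\zeta(\varepsilon/D^r)^{-1-\zeta/2}$. This bound is largest, and is attained up to a constant, at $D=1$.

**Proof of Example 1** Only the claim about projection remains. Let $B=\log m$, so that $\operatorname{rise}(u,[u]_B)\le1/m\le\varepsilon$. The treatment of $A$ in Section 3.4 is unchanged.

For $Z$, we have $Z([u]_B)\le Z(u)+\varepsilon$. The function $a(u)=Z([u]_B)/(B+1)$ takes values in $[0,1]$ and is $1$-Lipschitz. Since $m\gtrsim R^\zeta\varepsilon^{-1-\zeta/2}$, it has type $j$ for $2^j\le m\varepsilon<2^{j+1}$. Applying Lemma 5 to $a$ proves Proposition 1 with $[f]_B$ in place of $\tilde f$. ■

### 4.3 Proof of Theorem 3

Put $\varepsilon=m^{-1/\xi}$ and $N=\lceil m\varepsilon^2\rceil$, so that $N\le m/2$ for large $m$. Let $\mathcal X=\{0,1,\dots,N\}$. Each point $i\ge1$ has mass $1/m$ and a uniformly random label. The point $0$ has the remaining mass and the label $+1$. Define
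$$K(i,i')=\tfrac14+k\,\mathbf 1\{i=i'\ne0\},\qquad k=\min\{\tfrac12,\ m(N+1)^{-2/\zeta}\}.$$
There are at most $N+1$ nonzero eigenvalues, and all but the first are at most $k/m$. So Assumption 2 holds. Moreover,
$$\mathcal E(f)-\mathcal E^*=\Big(1-\frac Nm\Big)e^{-f(0)}+\frac1m\sum_{i=1}^N(\cosh f(i)-1).$$

We check Assumption 3, which is trivial for $\lambda\ge1$. For $\varepsilon^{1/\beta}\le\lambda<1$, the constant function $-\log\max\{\lambda,\varepsilon\}$ gives
$$\mathcal D(\lambda)\lesssim\varepsilon+\lambda\log^2(e/\lambda)\lesssim\lambda^\beta.$$
For smaller $\lambda$, the function $\log(1/\lambda)\mathbf 1_{\{0\}}$ gives $\mathcal D(\lambda)\le\lambda+\lambda(4+N/k)\log^2(1/\lambda)$. Here
$$N/k\lesssim\varepsilon^{-\nu'}\le\lambda^{-\beta\nu'},\qquad\nu'=\max\{\xi-2,\ 2(\xi-2)/\zeta-2\}<\nu.$$
Since $1-\beta\nu'>\beta$, we again obtain $\mathcal D(\lambda)\lesssim\lambda^\beta$, with a constant independent of $m$.

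Let $N'$ count the points $i\ge1$ absent from the sample. Then $\mathbb EN'\ge N/4$. The function $\psi\circ f$ takes one common value $t$ at $0$ and at all these points. Its excess risk is therefore at least
$$\frac{e^{-t}}2+\frac{N'}m\Big(\frac{e^t}2-1\Big)\ge\sqrt{\frac{N'}m}-\frac{N'}m\ge\frac14\sqrt{\frac{N'}m}.$$
Finally, $\mathbb E\sqrt{N'}\ge\mathbb EN'/\sqrt N\ge\sqrt N/4$. ■

## 5. Conclusion and Discussion

Under polynomial eigenvalue decay, the sample complexity of kernel learning with a convex loss is determined by the hardest tie between two labels. Early stopping attains it up to logarithmic factors. The iteration itself needs no change for losses that cannot be clipped. The output rule does, because at a poorly sampled input a confident prediction can cost far more than it gains.

The results have limits. They bound expectations, and we have not optimized the logarithms. The parameters $R$, $\varepsilon$ and $\zeta$ are chosen a priori. The lower bound requires $d_\phi(cR)\le\varepsilon/4$, so the optimal rate for $V_\alpha$ with $\alpha<2\beta/(1-\beta)$ is not determined here. Finally, the rates are worst-case over conditional distributions. They do not replace the faster bounds available under margin conditions, such as Example 2 of Hu and Lei (2022).

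## Appendix A. Technical lemmas and proofs

Put $\lambda_j=2^{-2j/\zeta}$. Let $S_j$ be the span of the eigenvectors of $\hat C$ with eigenvalue above $\lambda_j$, and let $P_j^\perp$ be the projection onto $S_j^\perp$. Define
$$U_j=\{x:\ell_j(x)=m\},\qquad\Xi=\int\omega\,d\rho_{\mathcal X}+\sum_{j=0}^J2^{-j}\dim S_j.$$

**Lemma 7** *We have $\mathbb E\,\Xi\lesssim J$. For $0\le j\le J$,*
$$\dim S_j\le\Xi2^j,\qquad\rho_{\mathcal X}(U_j)\le\Xi2^j/m,\qquad\|P_j^\perp K_x\|_K^2\le2^{1+j(1-2/\zeta)}\omega(x)\quad(x\notin U_j).$$

**Proof** The first two displayed bounds follow from the definitions and Markov's inequality. The third holds because $\hat C\le\lambda_j$ on $S_j^\perp$, so that $\|P_j^\perp K_x\|_K^2\le2\lambda_j\ell_j(x)$ off $U_j$.

Let $n_j=\sum_i\mu_i/(\mu_i+\lambda_j)\lesssim2^j$. The map $\Sigma\mapsto\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$ is concave, which gives $\mathbb E\dim S_j\le2n_j$.

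For a fresh input $x$, put $\Sigma=m\hat C+K_x\otimes K_x$. The Sherman–Morrison formula and $\min\{1,v\}\le2v/(1+v)$ give
$$\ell_j(x)\le2m\langle K_x,(\Sigma+m\lambda_j)^{-1}K_x\rangle_K.$$
By exchangeability and concavity,
$$\mathbb E\ell_j(x)\le\frac{2m}{m+1}\,\mathbb E\operatorname{tr}\Sigma(\Sigma+m\lambda_j)^{-1}\le2n_j.$$
Summing over $j$ proves $\mathbb E\,\Xi\lesssim J$. ■

We use two published inequalities. The first is Talagrand's inequality in the form of Bousquet (2002). For a separable class of functions bounded by $b$ in absolute value, with variances at most $v$, with probability at least $1-e^{-t}$,
$$\sup_g(P-P_m)g\le2\,\mathbb E\sup_g(P-P_m)g+\sqrt{2vt/m}+3bt/m.\tag{A.1}$$
The second is the contraction inequality (Meir and Zhang, 2003). For $L_i$-Lipschitz functions $\psi_i$ and independent random signs $\epsilon_i$,
$$\mathbb E\sup_g\sum_i\epsilon_i\psi_i(g_i)\le\mathbb E\sup_g\sum_i\epsilon_iL_ig_i.$$

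**Proof of Lemma 5** The set $U_j$ contributes at most $C\Theta_j\rho_{\mathcal X}(U_j)\lesssim\varepsilon\Xi$. So we may set $a=0$ there. Extend $a$ continuously by constants outside $[-R,R]$.

Take a net $\mathcal N$ of $\mathcal B_R\cap S_j$ with mesh $Rm^{-1-1/\zeta}$ and $\log|\mathcal N|\lesssim\Xi2^jJ$. By (3.5), moving the $S_j$-component of $f$ to the net changes $a(f(x))$ by $O(\varepsilon)$. It thus suffices to treat $f=h+g$ with $h\in\mathcal N$ and $g\in\mathcal B_R\cap S_j^\perp$.

For fixed $h$, symmetrization, contraction, (3.5) and Lemma 7 give
$$\mathbb E\sup_g(P-P_m)a(h+g)\le2R\Big(\frac{\mathbb E\,L_a^2\|P_j^\perp K_x\|_K^2}m\Big)^{1/2}\lesssim\varepsilon\sqrt\Xi.$$
Apply (A.1) to the subclass where $Pa\le2^i\varepsilon$, for $i\ge0$. By (3.4), with probability at least $1-e^{-t}$, all its members satisfy
$$(P-P_m)a\le2^i\varepsilon/4+C\big(\varepsilon\sqrt\Xi+\Theta_jt/m\big).$$
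Only $O(J)$ values of $i$ are needed. For each member, the smallest valid $i$ has $2^i\varepsilon\le\varepsilon+2Pa$. Take a union bound over $h$ and $i$, and integrate the tail. The expected supremum of $Pa-2P_ma$ is then at most
$$C\Big(\varepsilon\sqrt\Xi+\frac{\Theta_j}m\log(eJ|\mathcal N|)\Big)\lesssim\varepsilon\,\Xi J.\qquad■$$

**Proof of Lemma 6** We may assume $r\le R$ and $(R/r)^\zeta\le m$. Choose $j$ with $2^j\le(R/r)^\zeta<2^{j+1}$. Setting $t=\infty$ on $U_j$ costs at most $\Xi2^j/m$.

Take an $(r/4)$-net $\mathcal N$ of $\mathcal B_R\cap S_j$ with $\log|\mathcal N|\lesssim\Xi2^jJ$, and an orthonormal basis $(e_i)$ of $S_j^\perp$. Consider random functions $F=h+\sum_ib_ie_i$, the series being defined as the upper limit of its partial sums. Put $\sigma^2=cR^22^{-j}/J$.

Under the prior, $h$ is uniform on $\mathcal N$ and the $b_i$ are independent $N(0,\sigma^2)$. Under the law $Q_f$, $h$ is a net point nearest to the $S_j$-component of $f$, and the $b_i$ are independent $N(\langle f,e_i\rangle_K,\sigma^2)$. The divergence of $Q_f$ from the prior is at most
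$$D:=\log|\mathcal N|+R^2/(2\sigma^2)\lesssim\Xi2^jJ.$$

By Lemma 7 and the Gaussian tail bound, for small $c$ and each $x\notin U_j$ we have $|F(x)-f(x)|<r\sqrt{\omega(x)}/2$ with $Q_f$-probability at least $1-1/m$. Let $E_F$ be the event $F(x)>t+r\sqrt{\omega(x)}/2$. For each $(x,t)$,
$$\mathbf 1\{f(x)\ge t+r\sqrt{\omega(x)}\}-\tfrac1m\le Q_f(E_F)\le\mathbf 1\{f(x)>t\}+\tfrac1m.$$

For fixed $F$, the inequality $1-e^{-1}\ge1/2$ gives $\mathbb E\exp\{m(P(E_F)/2-P_m(E_F))\}\le1$. The variational formula for the divergence and Jensen's inequality yield
$$\mathbb E\sup_f\int\big(P(E_F)-2P_m(E_F)\big)\,dQ_f\le2D/m.$$
Combining the last two displays proves the lemma. ■

## References

P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33(4):1497–1537, 2005.

B. Bilodeau, D. J. Foster, and D. M. Roy. Minimax rates for conditional density estimation via empirical entropy. *Annals of Statistics*, 51(2):762–790, 2023.

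O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6):495–500, 2002.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2):633–667, 1991.

J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64(1):76–102, 2002.

T. Hu and Y. Lei. Early stopping for iterative regularization with general loss functions. *Journal of Machine Learning Research*, 23:1–36, 2022.

I. Kalogridis. Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. arXiv:2606.22993, 2026.

J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In *Advances in Neural Information Processing Systems 15*, 2002.

J. Lin, L. Rosasco, and D. X. Zhou. Iterative regularization for learning with convex loss functions. *Journal of Machine Learning Research*, 17:1–38, 2016.

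U. Marteau-Ferey, D. Ostrovskii, F. Bach, and A. Rudi. Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. In *Conference on Learning Theory*, 2019.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research*, 23, 2022.

S. Paik, K. Zhou, M. Telgarsky, and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999, 2025.

G. Raskutti, M. J. Wainwright, and B. Yu. Early stopping and non-parametric regression: An optimal data-dependent stopping rule. *Journal of Machine Learning Research*, 15:335–366, 2014.

M. Schölpple, F. Liu, and I. Steinwart. Self-regularized learning methods. arXiv:2603.17160, 2026.

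O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *International Conference on Machine Learning*, 2013.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Wei, F. Yang, and M. J. Wainwright. Early stopping for kernel boosting algorithms: A general analysis with localized complexities. *IEEE Transactions on Information Theory*, 65(10):6685–6703, 2019.

Y. Yao, L. Rosasco, and A. Caponnetto. On early stopping in gradient descent learning. *Constructive Approximation*, 26(2):289–315, 2007.

Z. Zhang, L. Shi, and D. X. Zhou. Classification with deep neural networks and logistic loss. *Journal of Machine Learning Research*, 25, 2024.
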